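# THE PRICE OF UNRELIABLE MASTERS: SPECTRAL LOWER BOUNDS FOR LINEAR METHODS AT LOGARITHMIC DIAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rates of decentralized optimization deteriorate with the inverse spectral gap $\chi$ of the network. The standard matching lower bounds use networks that information crosses slowly, which leaves room for topology-aware methods to be much faster elsewhere. This paper shows that the room can vanish once masters are unreliable. Suppose that the masters available throughout any $S$ consecutive ticks have inverse gap at most $\chi$. Consider methods that are linear on quadratic costs, with each coefficient depending on local Hessians and on the availability of boundedly many masters during the last $S$ ticks. Even with full knowledge of the nominal topology and unlimited memory and bandwidth, they need
$$\Omega\big((\sqrt\chi+\chi/S)\sqrt\kappa\,\log(1/\epsilon)\big)$$
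ticks on certain bounded-degree networks that can be flooded in logarithmic time. Here $\kappa$ is the condition number of the average cost and $\epsilon\le 1/(4\kappa)$ is the accuracy. A scheme based on hybrid ADMM attains this rate on every network of $N$ workers with convex costs, up to a factor $\log(N\kappa)$, and up to a constant for averaging.

***Index Terms***— Decentralized optimization, multiple masters, ADMM, lower bounds, approximate degree

## 1. INTRODUCTION

Let $N\ge2$ workers, each holding a differentiable convex cost $f_i$, cooperate to solve
$$\min_{\mathbf x\in\mathbb R^p}\quad F(\mathbf x):=\frac1N\sum_{i=1}^N f_i(\mathbf x)\tag{1}$$
where $F$ is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu$. In the hybrid architecture of [1, 2], workers communicate through several masters. This promises two benefits: i) no single slow or failed master halts the computation; and ii) the configuration can be fitted to the topology, through virtual masters or edge weights [3], to accelerate convergence.

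Can both benefits be had in full? On a reliable network, aggregation along a tree replaces the spectral gap by the diameter [4]. One may hope that a well-designed update rule does the same whenever the *available* masters keep the diameter small. We show that in general no linear rule with local knowledge of outages does so, and we determine the best worst-case rate of such rules up to a logarithm.

**Related work.** Lower bounds in this area are of two kinds.

The first kind limits how fast information travels. In terms of local condition numbers, [4] obtains $\Omega(\sqrt{\chi\kappa}\log(1/\epsilon))$ on paths of length about $\sqrt\chi$, and [5] obtains $\Omega(\chi\sqrt\kappa\log(1/\epsilon))$ on changing stars that take about $\chi$ rounds to cross. Slowly changing networks are treated in [6]. Such arguments apply to all black-box methods, so they cannot exceed the flooding time multiplied by $O(\sqrt\kappa\log(1/\epsilon))$.

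The second kind restricts the update rule. Chebyshev's classical bound covers polynomials in one gossip matrix. Memoryless averaging on a line is treated in [7], and oblivious single-machine methods in [8]. None of these covers node-specific rules with memory that are designed for a known network. Instability of tailored polynomial filters under link failures was observed in [9].

Among algorithms, ADMM is known to give a square-root speedup for averaging on a fixed graph [10]. When a connected subgraph never fails, [6] reduces disagreement by a constant factor in $O(\sqrt\chi\log\chi)$ rounds. Repeated mixing yields rates in terms of the global condition number [11].

Our lower bounds borrow symmetrization from the study of Boolean functions [12, 13], and the idea behind Lorentz's incomplete polynomials [14].

**Contributions.** For the linear, locally informed methods defined in Sec. 2.2:

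- **C1)** We prove the lower bound in the abstract. It recovers both rates above, with $\kappa$ the condition number of $F$, on networks with logarithmic flooding time.
- **C2)** We match it for every $S$, within a constant for averaging and within $\log(N\kappa)$ for (1). For averaging, this removes both the logarithm and the permanent subgraph required in [6].
- **C3)** On every bounded-degree graph, we relate the time to average under crashes to one cut parameter, up to polynomial factors in that parameter and the diameter.

Sec. 2 gives the model and algorithms. Secs. 3–5 establish C1)–C3), and Sec. 6 concludes.

## 2. HYBRID ADMM WITH UNRELIABLE MASTERS

### 2.1. Modeling outages

As in [1], master $j$ is a hyperedge $\mathcal E_j$ of workers. Let $D$ be the largest number of masters of any worker. A set $U$ of masters has Laplacian $\mathbf W(U)$, defined for $\mathbf x\in\mathbb R^N$ by
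$$\mathbf x^\top\mathbf W(U)\mathbf x=\sum_{j\in U}\sum_{i\in\mathcal E_j}\Big(x_i-\frac1{|\mathcal E_j|}\sum_{l\in\mathcal E_j}x_l\Big)^2 .$$

At tick $t=1,2,\dots$, a set $U_t$ of masters is *available*, and workers sharing an available master can exchange messages. Each worker sees which of its masters are available.

A schedule $(U_t)$ is **$(\chi,S)$-stable** if, for any $S$ consecutive ticks, the set $U$ of masters available in all of them satisfies
$$\lambda_2(\mathbf W(U))\ge D/\chi.\tag{2}$$
This is a spectral form of interval connectivity [15]. For $S=1$ it is the usual time-varying model. For $S=\infty$ it asks for one set $U$ that is always available, and it includes crashes that occur before the start.

### 2.2. Problem formulation

For a collection $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, write $\bar{\mathbf x}$ for its mean and
$$\operatorname{rms}(\mathbf X)^2=\frac1N\sum_i\|\mathbf x_i\|^2,\qquad \operatorname{dev}(\mathbf X)=\operatorname{rms}(\mathbf X-\bar{\mathbf x}).$$
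Let $\nabla f(\mathbf X)$ collect the gradients $\nabla f_i(\mathbf x_i)$, and let $\mathbf x^\star$ solve (1). An output is *$\epsilon$-accurate* if
$$\operatorname{rms}(\mathbf X-\mathbf x^\star)\le\epsilon R,\qquad R:=\max\{\|\mathbf x^\star\|,\ \operatorname{rms}(\nabla f(\mathbf 0))/L\}.\tag{3}$$
*Averaging* is the case $f_i=\frac\mu2\|\mathbf x-\mathbf c_i\|^2$ with $L=\mu$.

**Definition 1.** A method is **$J$-local linear** if, on quadratic costs with $\nabla f_i(\mathbf x)=\mathbf H_i\mathbf x-\mathbf b_i$, it has the form
$$\boldsymbol\xi_i^0=\mathbf G_i\mathbf b_i,\qquad \boldsymbol\xi_i^t=\sum_l\mathbf A_{il}^t\boldsymbol\xi_l^{t-1},\qquad \mathbf x_i=\mathbf C_i\boldsymbol\xi_i^K\tag{4}$$
with states of any finite dimension, subject to two conditions.

1. For $l\ne i$, $\mathbf A_{il}^t=\mathbf 0$ whenever $i$ and $l$ share no master in $U_t$.
2. $\mathbf A_{il}^t$ is a function of $\mathbf H_i$, $\mathbf H_l$, and the availability of at most $J$ masters during ticks $t-S+1,\dots,t$. These masters are fixed in advance for each $(i,l,t)$. The matrices $\mathbf G_i,\mathbf C_i$ are functions of $\mathbf H_i$.

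All these functions may be designed using the entire hypergraph and all problem parameters. The method is *first-order* if every $p\times p$ block of $\mathbf A_{il}^t,\mathbf G_i,\mathbf C_i$ is a polynomial in $\mathbf H_i$, as holds for gradient and proximal steps.

A master with memory can be simulated by copying its state at its workers. On bounded-degree graphs, constant $J$ covers Laplacian and Metropolis gossip, Chebyshev acceleration, and gradient tracking. It also covers hybrid ADMM that skips unavailable masters, with any virtual masters and any preassigned penalties. Definition 1 does not cover push-sum normalization, step sizes adapted to the iterates, or rebuilding a tree after learning the outages.

### 2.3. Algorithms

Algorithm 1 is the Peaceman–Rachford form of ADMM for the hybrid constraints $\mathbf x_i=\mathbf z_j$ with zero costs. Each worker has exactly $D$ ports: one per master, with the rest idle. A port whose master is unavailable is treated as idle. Each tick is a product of two reflections, as in Szegedy's quantum walk [16].

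> **Algorithm 1: One block of $n$ ticks at worker $i$**
>
> Input $\mathbf x_i^0$. Set $\mathbf a_{ij}=\mathbf x_i^0$ on every port $j$.
>
> For $t=1,\dots,n$:
> 1. Each available master $j$ returns the mean $\mathbf z_j$ of $\{\mathbf a_{lj}:l\in\mathcal E_j\}$. On its port, set $\mathbf a_{ij}\leftarrow2\mathbf z_j-\mathbf a_{ij}$.
> 2. Set $\mathbf x_i^t=D^{-1}\sum_j\mathbf a_{ij}$. On every port, set $\mathbf a_{ij}\leftarrow2\mathbf x_i^t-\mathbf a_{ij}$.
>
> Return $(\mathbf x_i^0+\dots+\mathbf x_i^n)/(n+1)$.

Take $n=\min\{S,\lceil\sqrt\chi\rceil\}$ and $\Gamma=7+16\chi/n^2$. Let $\operatorname{Mix}_\eta$ denote $\lceil2\Gamma\ln(1/\eta)\rceil$ consecutive blocks. Following [11], Algorithm 2 combines mixing with gradient tracking and Nesterov's method.

> **Algorithm 2: Outer iteration**
>
> Set $\eta=1/(48N^2\kappa)$ and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
>
> Start from $\mathbf X=\mathbf Y=\mathbf 0$ and $\mathbf S=\operatorname{Mix}_\eta(\nabla f(\mathbf 0))$. Repeat:
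> 1. $\mathbf X^+=\operatorname{Mix}_\eta(\mathbf Y-\mathbf S/L)$.
> 2. $\mathbf Y^+=\operatorname{Mix}_\eta(\mathbf X^++\omega(\mathbf X^+-\mathbf X))$.
> 3. $\mathbf S^+=\operatorname{Mix}_\eta(\mathbf S+\nabla f(\mathbf Y^+)-\nabla f(\mathbf Y))$.

Both algorithms are first-order and $D$-local linear. They send one vector per port and tick in each direction.

## 3. LIMITS OF TOPOLOGY-AWARE ACCELERATION

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\chi\ge C$, $\kappa\ge1$, $0<\epsilon\le1/(4\kappa)$, $J\in\mathbb N$ and $S\in\mathbb N\cup\{\infty\}$. Let $K$ be an integer with*
$$1\le K\le c\Big(\frac{\sqrt\chi}{J}+\frac{\chi}{J^2S}\Big)\sqrt\kappa\,\ln\frac1\epsilon.\tag{5}$$
*Then there exist a network with two workers per master, $D\le C$ and $N\le(\chi\kappa\ln(1/\epsilon))^C$, a family of $(\chi,S)$-stable schedules, and a family of quadratic instances of (1), such that:*

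*i) under each schedule, the diameter at every tick and the flooding time are at most $C\log N$;*

*ii) no $J$-local linear method is $\epsilon$-accurate after $K$ ticks on all these schedules and instances.*

*For $S=\infty$ the schedules are constant in time. For $\kappa=1$ the instances are averaging problems. For $S=1$ and first-order methods, every $f_i$ can itself be taken $\mu$-strongly convex and $L$-smooth.*

On these networks, a protocol that floods gradients and discards duplicates can run Nesterov's method in $O(\sqrt\kappa\log N\log(1/\epsilon))$ ticks. For fixed $\kappa$ and $\epsilon$ this is logarithmic in $\chi$, whereas local linear methods need at least order $\sqrt\chi$.

Constant schedules satisfying (2) are stable for every $S$. Hence the term $\sqrt\chi/J$ persists if coefficients use the whole history of their $J$ masters.

The proof views the output as a polynomial in the number of available masters. Accuracy makes this polynomial nearly constant on a long interval. The need to communicate gives it a zero of high order just outside that interval.

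### 3.1. The network

There are constants $d_0$ and $\gamma_0\in(0,1]$ such that, for every size at least two, some graph of that size has degrees at most $d_0$ and Laplacian gap at least $\gamma_0$. For large sizes see [17]; paths serve for the remaining ones. These expanders have logarithmic diameter. Set
$$r=\Big\lfloor\frac{\gamma_0\chi}{8(d_0+1)}\Big\rfloor-1,\quad S'=\min\{S,K\},\quad d=3JS',\quad m=d^2,\quad B=(r+1)m.$$
For $C$ large, $r\ge2$ and $r=\Theta(\chi)$.

Take $G$ *clusters* of $B$ workers and a *hub* of $GB$ workers, with $G$ chosen later. Put an expander on each group, with every edge a master that is always available. Match the cluster workers to distinct hub workers by further masters, called *bridges*. The $B$ bridges of a cluster form its *bundle*. Thus $N=2GB$ and $D\le d_0+1$.

Divide the first $K$ ticks into $E=\lceil K/S'\rceil$ epochs of length $S'$, the last possibly shorter. For each epoch $a$, choose an integer $m_a\in[m,B]$ and select $m_a$ bridges in every bundle. Let $z_j^a\in\{0,1\}$ indicate the selection of bridge $j$, with $z_j^0=0$. Bridge $j$ is available in epoch $a$ exactly when $z_j^a=1$ or $z_j^{a-1}=1$. The last pattern persists after tick $K$. All such choices form the family of schedules.

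Every bundle always has an available bridge, which proves i).

To check stability, note that throughout any $S$ consecutive ticks each bundle retains $m$ bridges. For $\mathbf x\in\mathbb R^N$, let $Q_{\rm in}$ and $Q_{\rm br}$ be the sums of squared differences over expander edges and over these bridges. Let $c_0,c_1,\dots,c_G$ be the hub and cluster means. The total squared deviation $V$ from the group means is at most $Q_{\rm in}/\gamma_0$. Since bridges have distinct endpoints,
$$m\sum_g(c_g-c_0)^2\le3(V+Q_{\rm br}).$$
Therefore
$$\sum_i(x_i-c_0)^2=V+B\sum_g(c_g-c_0)^2\le\frac{4(r+1)}{\gamma_0}(Q_{\rm in}+Q_{\rm br}).$$
As $\mathbf x^\top\mathbf W(U)\mathbf x\ge(Q_{\rm in}+Q_{\rm br})/2$, we obtain $\lambda_2(\mathbf W(U))\ge\gamma_0/(8(r+1))\ge D/\chi$.

### 3.2. A polynomial inequality

Say that a multilinear polynomial in the variables $z_j^a$ has *order at least $\nu$* if each of its monomials involves at least $\nu$ distinct pairs (bundle, epoch).

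**Lemma 1.** *Let $Y$ have order at least $\nu\ge1$, and degree at most $d$ in the variables of each epoch. If $|Y-1|\le\delta\le1/2$ on all schedules of the family, then*
$$K\ge\frac1{396}\max\Big\{\frac{\sqrt r}{J},\frac r{J^2S}\Big\}\max\Big\{\nu,\ln\frac1\delta\Big\}.\tag{6}$$

*Proof.* **Symmetrization.** Fix $m_1,\dots,m_E$, and make the selections uniformly and independently. A product of $\ell$ distinct variables from one bundle in epoch $a$ has mean
$$\frac{m_a(m_a-1)\cdots(m_a-\ell+1)}{B(B-1)\cdots(B-\ell+1)},$$
a polynomial divisible by $m_a$ when $\ell\ge1$. Hence $\mathbb E\,Y=P(m_1,\dots,m_E)$ for a polynomial $P$ of degree at most $d$ in each variable. Every monomial of $P$ has total degree at least $\nu$, and $|P-1|\le\delta$ on the grid $\{m,\dots,B\}^E$.

**Growth in one variable.** Put $\psi=\min\{d^2/r,\ d/\sqrt r\}$, so that $\psi\ge1/r$. Let $q$ be a complex polynomial of degree at most $d$ with $|q|\le1$ on $\{m,\dots,B\}$. Let $M$ be the maximum of $|q|$ on $[m,B]$, an interval of length $rm$.

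The inequalities of the Markov brothers [18] state that, on this interval,
$$|q^{(\ell)}|\le M\Big(\frac2{rm}\Big)^\ell T_d^{(\ell)}(1),$$
where $T_d$ is the Chebyshev polynomial and $T_d'(1)=d^2$. They extend to complex $q$ by considering $\operatorname{Re}(e^{\mathrm i\phi}q)$.

Every point of the interval is within $1/2$ of the grid. Thus $M\le1+M/r$, and $M\le e^{2/r}\le e^{2\psi}$. For complex $|w|\le9m$, Taylor expansion at $m$ now gives
$$|q(w)|\le M\,T_d(1+20/r)\le M\cosh\big(d\sqrt{40/r}\big)\le e^{22\psi},\tag{7}$$
using $\cosh u\le\exp(\min\{u,u^2/2\})$ for $u\ge0$.

**Conclusion.** Apply (7) one variable at a time. For any polynomial of degree at most $d$ in each variable, the maximum modulus on the polydisc of radius $9m$ is at most $e^{22E\psi}$ times that on the grid.

For $P-1$, evaluated at the origin, this gives $1\le\delta e^{22E\psi}$.

Next, $w\mapsto P(w,\dots,w)$ has a zero of order at least $\nu$ at $0$. The Schwarz lemma gives
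$$\tfrac12\le|P(m,\dots,m)|\le\tfrac32\,9^{-\nu}e^{22E\psi}.$$
Since $\nu\ln9-\ln3\ge\nu$, we have shown that $22E\psi\ge\max\{\nu,\ln(1/\delta)\}$.

Finally, $E\le2K/S'$ and $d=3JS'$ imply $E\psi\le18K\min\{J^2S/r,\ J/\sqrt r\}$. This proves (6). ∎

### 3.3. Proof of Theorem 1

Suppose a method is $\epsilon$-accurate after $K$ ticks. Let $Z$ be the average, over the hub, of the last coordinate of the outputs. The hub contains half the workers, so $Z$ is within $\sqrt2\,\epsilon R$ of the last coordinate of $\mathbf x^\star$.

Unrolling (4) expresses $Z$ as a sum over walks $i_0,\dots,i_K$ that end in the hub. Each walk contributes $1/(GB)$ times the last coordinate of
$$\mathbf C_{i_K}\mathbf A^K_{i_Ki_{K-1}}\cdots\mathbf A^1_{i_1i_0}\mathbf G_{i_0}\mathbf b_{i_0}.\tag{8}$$
Expand each coefficient as a multilinear polynomial in the $z_j^a$, multiply, and reduce by $z^2=z$. Two facts follow.

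- **Degree.** A coefficient involves at most $J$ variables of epoch $a$, and does so only during epochs $a,a+1,a+2$. So (8) has degree at most $d$ in each epoch.
- **Crossings.** A coefficient that crosses bridge $j$ in epoch $a$ vanishes when $z_j^a=z_j^{a-1}=0$. So every monomial of (8) contains one of these two variables.

It remains to choose instances for which the last factor of (6) is $\Omega(\sqrt\kappa\ln(1/\epsilon))$.

**Case 1: $\kappa<10$.** Take $G=1$ and scalar costs $f_i=\frac\mu2(x-c_i)^2$, with $c_i=1$ in the cluster and $c_i=0$ in the hub. Then $x^\star=1/2$ and $R\le1/\sqrt2$.

Only walks starting in the cluster contribute, so $Y=2Z$ has order at least one. Lemma 1 applies with $\delta=2\epsilon$. Since $\epsilon\le1/4$, we have $\ln(1/\delta)\ge\frac12\ln(1/\epsilon)$.

**Case 2: $\kappa\ge10$.** Let
$$\Lambda=\tfrac14\sqrt{\kappa-1}\,\ln(1/\epsilon)\ge2,\qquad k=\lfloor\Lambda\rfloor-1\ge\Lambda/3,\qquad G=k.$$
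We use Nesterov's chain [19] on coordinates $x_0,\dots,x_k$, and hide a sign $\sigma_g\in\{\pm1\}$ in cluster $g$. Every worker's cost contains
$$\frac\mu2\|\mathbf x\|^2+\frac{L-\mu}8(x_0-1)^2,$$
and workers of cluster $g$ add $2k\cdot\frac{L-\mu}8(x_g-\sigma_gx_{g-1})^2$. The average is
$$F(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\frac{L-\mu}8\Big[(x_0-1)^2+\sum_{g=1}^k(x_g-\sigma_gx_{g-1})^2\Big],\tag{9}$$
which is $\mu$-strongly convex and $L$-smooth. From $F(\mathbf x^\star)\le F(\mathbf 0)$ and $\|\mathbf b_i\|\le L/2$ we get $R\le\sqrt\kappa/2$.

Define $\theta$ by $\sinh(\theta/2)=1/\sqrt{\kappa-1}$, so that $\theta\le2/\sqrt{\kappa-1}$. The optimality conditions give
$$x_g^\star=\sigma_1\cdots\sigma_g\,\frac{\cosh((k+\frac12-g)\theta)}{\cosh((k+\frac32)\theta)}.$$
In particular $x_k^\star=\sigma_1\cdots\sigma_k\,\alpha$, where $\alpha\ge e^{-(k+1)\theta}\ge\sqrt\epsilon$.

Average over uniform signs, and set
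$$Y=\alpha^{-1}\,\mathbb E_\sigma[\sigma_1\cdots\sigma_k\,Z].$$
Accuracy gives $|Y-1|\le\sqrt{\epsilon\kappa/2}\le1/2$.

If a walk avoids cluster $g$, its term (8) does not depend on $\sigma_g$ and averages to zero. Every remaining walk visits all $k$ clusters and ends in the hub, so it crosses all $k$ bundles. Hence $Y$ has order at least $k$, and Lemma 1 applies with $\nu=k$.

**Case 3: locally conditioned costs, with $S=1$ and a first-order method.** For $\kappa<10$, Case 1 suffices. Otherwise keep $k$ and $\alpha$ from Case 2, but take $G=1$ and all signs positive. With $x_{-1}:=1$, let
$$f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\frac{L-\mu}4\sum_g(x_g-x_{g-1})^2,$$
where $g\in\{0,\dots,k\}$ is even for hub workers and odd for cluster workers. Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Their average is (9), and again $R\le\sqrt\kappa/2$.

The vectors $\mathbf b_i$ vanish in the cluster and are supported on coordinate $0$ in the hub. Polynomials in a local Hessian couple only the coordinate pairs held by that worker. A walk therefore needs at least $k$ bridge crossings to affect coordinate $k$.

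These crossings occur at distinct ticks, and each epoch's variables govern availability in at most two of the first $K$ ticks. So $Y=Z/\alpha$ has order at least $\lceil k/2\rceil$, and $|Y-1|\le1/2$ as before.

In every case, (6) contradicts (5) once $c$ is small enough. The size bound follows from $N=2G(r+1)d^2$, $d\le3JK$, and (5). ∎

**Remark.** Theorem 1 extends in two directions.

- Suppose the coefficients are random, independently of the schedule and instance, and (3) holds in expectation. Averaging $P$ over this randomness gives the same bound.
- Suppose the initialization, update and output maps are nonlinear, but are equally local, map zero to zero, and are differentiable there. Scale all $\mathbf b_i$ by a factor tending to zero. Since (3) is homogeneous, the derivatives form an $\epsilon$-accurate linear method, and the bound applies. Such a linearization also appears in [7].

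## 4. CONVERGENCE ANALYSIS

**Theorem 2.** *Consider any hypergraph, any $(\chi,S)$-stable schedule with $\chi$ and $S$ known, and $0<\epsilon\le1/(4\kappa)$. For averaging, $\operatorname{Mix}_\epsilon$ applied to the $\mathbf c_i$ is $\epsilon$-accurate after*
$$O\big((\sqrt\chi+\chi/S)\log(1/\epsilon)\big)$$
*ticks. For (1), Algorithm 2 is $\epsilon$-accurate after*
$$O\big((\sqrt\chi+\chi/S)\sqrt\kappa\,\log(N\kappa)\log(1/\epsilon)\big)$$
*ticks.*

Thus stability over $\sqrt\chi$ ticks suffices for full acceleration, however the other masters behave. By Theorem 1, local linear methods also need stability of this order in the worst case.

*Proof.* **One block.** We show that a block preserves the mean and multiplies $\operatorname{dev}^2$ by at most $1-1/\Gamma$. It suffices to treat scalar inputs.

Let $\mathbf a^t\in\mathbb R^{ND}$ collect the port values after tick $t$. Let $\Pi$ average the ports of each worker. Let $\Pi_t$ average the ports of each master in $U_t$ and leave the other ports unchanged. Both are orthogonal projections, and
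$$\mathbf a^t=(2\Pi-\mathbf I)(2\Pi_t-\mathbf I)\mathbf a^{t-1},\qquad \Pi_t\mathbf a^{t-1}-\Pi\mathbf a^t=\tfrac12(\mathbf a^{t-1}-\mathbf a^t).\tag{10}$$
The reflections preserve norms, sums and constant vectors. So the mean is preserved, and we may assume it is zero.

The output, copied to the ports, is $\mathbf v=\frac1{n+1}\sum_{t=0}^n\Pi\mathbf a^t$. It satisfies
$$\rho^2:=\frac1{n+1}\sum_{t=0}^n\|\mathbf a^t-\mathbf v\|^2=\|\mathbf a^0\|^2-\|\mathbf v\|^2.\tag{11}$$

Let $U$ be the set of masters available throughout the block, $\Pi_U$ its projection, and $\mathbf Q=\mathbf I-\Pi_U$. Then $\mathbf Q\Pi_t=\mathbf 0$. Since $n\le S$, condition (2) gives $\|\mathbf y\|^2\le\chi\|\mathbf Q\mathbf y\|^2$ for every zero-sum $\mathbf y$ in the range of $\Pi$.

Put $h=\lceil n/2\rceil$. There are at least $(n+1)/2$ pairs $(t,t+h)$ in $\{0,\dots,n\}$. For one of them,
$$\|\mathbf a^t-\mathbf v\|^2+\|\mathbf a^{t+h}-\mathbf v\|^2\le4\rho^2,$$
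and hence $\|\mathbf a^t-\mathbf a^{t+h}\|^2\le8\rho^2$.

For this pair let $\mathbf y=h^{-1}\sum_{s=t+1}^{t+h}\Pi\mathbf a^s$. Summing (10) gives $\mathbf Q\mathbf y=\mathbf Q(\mathbf a^{t+h}-\mathbf a^t)/(2h)$, so $\|\mathbf y\|^2\le8\chi\rho^2/n^2$. By convexity, $\|\mathbf y-\mathbf v\|^2\le(n+1)\rho^2/h\le3\rho^2$. Therefore
$$\|\mathbf v\|^2\le(6+16\chi/n^2)\rho^2=(\Gamma-1)\rho^2.$$
With (11), this gives $\|\mathbf v\|^2\le(1-1/\Gamma)\|\mathbf a^0\|^2$.

Consequently, for $\eta\le1/4$, $\operatorname{Mix}_\eta$ preserves the mean, multiplies $\operatorname{dev}$ by at most $\eta$, and takes
$$O(n\Gamma\log(1/\eta))=O\big((\sqrt\chi+\chi/S)\log(1/\eta)\big)$$
ticks. This proves the claim for averaging.

**Outer iteration.** The Bregman divergence of $f_i$ lies between zero and $N$ times that of $F$, so $f_i$ is $NL$-smooth. Define
$$\Phi(\mathbf x,\mathbf y)=F(\mathbf x)-F(\mathbf x^\star)+\frac\mu2\big\|\mathbf x+(\sqrt\kappa+1)(\mathbf y-\mathbf x)-\mathbf x^\star\big\|^2.$$
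The exact Nesterov step $\mathbf x^+=\mathbf y-\nabla F(\mathbf y)/L$, $\mathbf y^+=\mathbf x^++\omega(\mathbf x^+-\mathbf x)$ multiplies $\Phi$ by at most $1-1/\sqrt\kappa$; see [20]. Set
$$u=\sqrt{\Phi(\bar{\mathbf x},\bar{\mathbf y})/L},\qquad w=\operatorname{dev}(\mathbf X)+\operatorname{dev}(\mathbf Y)+\operatorname{dev}(\mathbf S)/L.$$
By strong convexity and the form of $\Phi$, both $\bar{\mathbf x}$ and $\bar{\mathbf y}$ are within $\sqrt{2\kappa}\,u$ of $\mathbf x^\star$.

The mean of $\mathbf S$ equals that of $\nabla f(\mathbf Y)$. Thus the means follow Nesterov's step with an error of at most $Nw$ in $\mathbf x^+$. As functions of $\mathbf x^+$, the square roots of both terms of $\Phi(\mathbf x^+,\mathbf y^+)$ are $\sqrt{L/2}$-Lipschitz. Hence
$$u^+\le\Big(1-\frac1{2\sqrt\kappa}\Big)u+Nw.\tag{12}$$

The three mixing steps give
$$\operatorname{dev}(\mathbf X^+)\le\eta w,\quad \operatorname{dev}(\mathbf Y^+)\le3\eta w,\quad \operatorname{dev}(\mathbf S^+)/L\le\eta\big(w+N\operatorname{rms}(\mathbf Y^+-\mathbf Y)\big).$$
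Also $\operatorname{rms}(\mathbf Y^+-\mathbf Y)\le4w+\sqrt{2\kappa}(2u+Nw)$. With $\Psi=u+2Nw$, these bounds yield $w^+\le6\eta N\sqrt\kappa\,\Psi$. Combining this with (12) and the choice of $\eta$,
$$\Psi^+\le\Big(1-\frac1{2\sqrt\kappa}+12\eta N^2\sqrt\kappa\Big)\Psi=\Big(1-\frac1{4\sqrt\kappa}\Big)\Psi.$$

Initially $\Psi\le2R$, and always $\operatorname{rms}(\mathbf X-\mathbf x^\star)\le\sqrt{2\kappa}\,\Psi$. So $\lceil4\sqrt\kappa\ln(3\sqrt\kappa/\epsilon)\rceil=O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice, each with three calls to $\operatorname{Mix}_\eta$. ∎

## 5. ARBITRARY TOPOLOGIES

Theorem 1 exploits cuts in which any one of many masters could carry the traffic. For averaging under crashes, such cuts are the only obstruction, up to polynomial factors.

Fix a connected graph, each edge of which is a master, and an integer $\Delta$ at least its diameter. Let $\beta(\Delta)$ be the largest size of an edge cut such that deleting all but any one of its edges leaves diameter at most $\Delta$. Set $\beta(\Delta)=0$ if there is no such cut.

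Let $K^\star(\Delta)$ be the least time in which some $J$-local linear method averages with accuracy $1/(3N)$ under all constant schedules of diameter at most $\Delta$.

**Theorem 3.** *For every such graph and $J\ge D$,*
$$\frac1J\sqrt{\frac{\beta(\Delta)}6}\ \le\ K^\star(\Delta)\ \le\ \Delta^2\beta(9\Delta).$$

Consider a family of bounded-degree graphs of polylogarithmic diameter, with $J\ge D$ constant. By Theorem 3, $K^\star(\Delta)$ is polylogarithmic for every polylogarithmic $\Delta$ if and only if the same holds for $\beta(\Delta)$.

*Proof.* **Lower bound.** Take a maximizing cut, with workers $s$ and $t$ on opposite sides. Keep all other edges available, and let $\mathbf z\in\{0,1\}^{\beta(\Delta)}$ describe the cut edges. Give $s$ the input one and every other worker zero.

Then $N$ times the output of $t$ is a polynomial in $\mathbf z$ of degree at most $JK^\star(\Delta)$. It vanishes at $\mathbf z=\mathbf 0$. By (3), it is within $1/3$ of one at every other $\mathbf z$. Nisan and Szegedy [13] proved that approximating the OR of $\beta$ bits within $1/3$ requires degree at least $\sqrt{\beta/6}$.

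**Upper bound.** For each pair $(s,t)$, a token carries $\mathbf c_s/N$ from $s$ to $t$. It knows the nominal graph and remembers the availability of the edges at the workers it visits. It grows sets $\mathcal A_0=\{s\}\subseteq\mathcal A_1\subseteq\cdots$, each spanned by a known tree of available edges, where the tree of $\mathcal A_i$ has depth at most $i$.

While $t\notin\mathcal A_i$, let $\mathcal B_i$ be the ball of radius $\Delta$ around $t$ in the nominal graph with $\mathcal A_i$ removed. The token tours its tree. It forms $\mathcal A_{i+1}$ by adding every worker of $\mathcal B_i$ joined to $\mathcal A_i$ by an available edge.

Fix an available $s$–$t$ path of length at most $\Delta$. The successor of its last vertex in $\mathcal A_i$ lies in $\mathcal B_i$ and is added. So $t$ is added within $\Delta$ rounds.

To bound the growth, extend $\mathcal A_i$ and $\mathcal B_i$ to a partition by attaching all other workers along a shortest-path forest rooted in their union. Each side has radius at most $2\Delta$ in the nominal graph. Keeping any one crossing edge gives diameter at most $8\Delta+1\le9\Delta$. Hence each round adds at most $\beta(9\Delta)$ workers.

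The tour in round $i$ therefore takes at most $2i\beta(9\Delta)$ ticks, and the final trip to $t$ takes at most $\Delta$. The total is at most $\Delta^2\beta(9\Delta)$.

To obtain the form (4), give each worker one state block for every token and every possible content of its memory. A move transfers a block according to the availability of the current worker's edges, which is $D$-local and linear. Each worker sums the tokens addressed to it and obtains the exact mean. ∎

The upper bound uses very large states and is not meant as a practical method.

**Example.** Join corresponding vertices of two copies of a complete binary tree. Then $\beta(\Delta)\ge N/2$ for some $\Delta=O(\log N)$. Every surviving graph of diameter at most $\Delta$ satisfies (2) with $\chi=O(N\Delta)$, by the Cauchy–Schwarz inequality along shortest paths. For constant $J\ge D$, Theorems 2 and 3 place $K^\star(\Delta)$ between $\Omega(\sqrt N)$ and $O(\sqrt N\log^{3/2}N)$. On this network, no such linear method improves on the worst case of unweighted Algorithm 1 by more than a polylogarithmic factor.

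## 6. CONCLUSIONS

For linear methods with local knowledge of outages, the spectral gap is a barrier even when information crosses the network in logarithmic time. Their worst-case rate is $(\sqrt\chi+\chi/S)\sqrt\kappa\log(1/\epsilon)$, within a constant for averaging and within $\log(N\kappa)$ in general. A scheme based on hybrid ADMM attains it without fitted weights.

Three questions remain open: whether the factor $\log(N\kappa)$ is needed; what the optimal dependence on the local condition number is when $S$ is large; and whether the quadratic gap in Theorem 3 can be closed.
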